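# Possible Models and Minimal Founded Models as Complexity Thresholds for Structural Extensions of Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all semantics for disjunctive programs which retain the stable models and satisfy three closure conditions: atoms with the same truth value may be identified, trivial rules may be deleted, and a normal bottom part may be evaluated first, under stable model semantics. We call these semantics *structural*; there are uncountably many. We prove that a structural semantics which rejects even one possible model of one program has coNP-hard model checking and expresses every $\Sigma_2^P$ database query, with a fixed conjunction of literals as goal. If it gives no meaning to some program having a possible model, its consistency problem is $\Sigma_2^P$-hard. Hence, unless NP = coNP, possible model semantics is the least structural semantics with brave inference in NP. Under the same assumption, and with one further condition on constraints, the minimal founded semantics of Furfaro, Greco and Greco is the least structural semantics which selects only minimal models and has its consistency problem in NP. We also show that brave inference under minimal founded semantics is $\Sigma_2^P$-hard for a fixed nonrecursive program without constraints.

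## 1 Introduction

The standard meaning of a disjunctive logic program is given by its stable models (Gelfond and Lifschitz 1991; Przymusinski 1991), which generalize the minimal models of positive programs (Minker 1982). Two objections to this semantics recur in the literature. It leaves reasonable programs without a model, and it raises the cost of reasoning from the first to the second level of the polynomial hierarchy (Eiter and Gottlob 1995; Eiter et al. 1997).

Many proposals therefore keep the stable models and admit further ones. Among them are the *possible model semantics* (Sakama and Inoue 1994), the *minimal founded semantics* (Furfaro et al. 2004), the *determining inference* and *rational* semantics (Shen and Eiter 2019, 2025), and the non-minimal semantics compared by Aguado et al. (2025). Minimal founded semantics was designed to combine inclusive disjunction with minimality at no extra cost. It selects the minimal models which pass a polynomial time derivability test.

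The complexity of these proposals has been determined one at a time. The general results known to us are of a different kind. The lower bounds of Eiter and Gottlob (1995) for inference from minimal models transfer to any semantics which selects exactly the minimal models of positive programs. They do not cover other semantics, nor do they settle the consistency problem. Brass and Dix (1997) characterize stable models by invariance under program transformations, without reference to complexity. Truszczyński (2011) classifies complexity over families of program classes, for fixed semantics.

Here we let the semantics vary, and ask how far one must move away from stable models before reasoning becomes easier.

### Motivating examples

**Example 1.** The program $P_1$

$$a\vee b\leftarrow \qquad\qquad \leftarrow\neg a\qquad\qquad \leftarrow\neg b$$

has no stable model. Possible model semantics accepts $\{a,b\}$, since it lets a rule derive any number of its head atoms, and its brave inference problem is in NP. One may look for a more cautious repair with the same complexity. For instance, disjunction could be read inclusively only in short heads, or only when constraints demand it. We show that, under the closure conditions of Section 3, no such compromise exists unless NP = coNP. □

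**Example 2.** The program $P_2$

$$a\leftarrow\qquad\qquad a\vee b\leftarrow\qquad\qquad c\leftarrow b\qquad\qquad\leftarrow\neg c$$

has the single minimal model $\{a,c\}$. This model is minimal founded, although the derivation of $c$ passes through the false atom $b$. This may look like an accident of the definition. We show that any structural semantics which selects only minimal models and rejects this one has a $\Sigma_2^P$-hard consistency problem. For minimal founded semantics that problem is in NP. □

### Contributions

Our results concern the *structural* semantics, defined by conditions (R1)–(R4) in Section 3. They need not be computable or be defined by a reduct.

- A structural semantics which omits one possible model has coNP-hard model checking and expresses all $\Sigma_2^P$ queries (Theorem 1 and Corollary 1).
- The same holds goal by goal. If a structural semantics misses one brave conclusion of possible model semantics, then that goal suffices to express all $\Sigma_2^P$ queries. Consistency is a special case (Theorem 2).
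- Assume NP ≠ coNP. Consider the structural semantics which select only minimal models and satisfy a further condition (R5) on constraints. Among them, minimal founded semantics is the least one with consistency in NP (Theorem 3 and Corollary 3).
- Furfaro et al. (2004) conjectured that brave inference under their semantics is in NP for a class of head-cycle-free programs, which includes those without constraints and without odd cycles through negation. We prove $\Sigma_2^P$-hardness for a fixed nonrecursive program in this class (Theorem 4).

Thus the notions of possible model and of minimal founded model can both be recovered from closure conditions and a complexity bound.

The usual hardness proofs for disjunctive programs need to know that certain models are rejected. We know only of one rejected model of one unspecified program, and must build the whole reduction from copies of that program. For this we adapt an idea from promise constraint satisfaction: introduce an atom for every function of a few variables, and decode an assignment from a bounded list of candidates (Austrin et al. 2017; Barto et al. 2021; Barto and Kozik 2022). Our argument is elementary and uses no theorem from that area.

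### Organization of the paper

Section 2 fixes the notation. Section 3 defines structural semantics and gives examples. Section 4 proves the lower bounds. Section 5 applies them to minimal founded semantics, and Section 6 concludes.

## 2 Preliminaries

A *rule* $r$ has the form

$$A_1\vee\dots\vee A_h\leftarrow B_1,\dots,B_p,\neg C_1,\dots,\neg C_q,$$

where the atoms are function-free. We identify $r$ with the three sets $Head(r)=\{A_i\}$, $Pos(r)=\{B_i\}$ and $Neg(r)=\{C_i\}$. It is a *denial*, or constraint, if its head is empty, and it is *normal* if its head has at most one atom. A *program* is a finite set of rules. A program with variables stands for its ground instantiation over its Herbrand universe.

An *interpretation* is a finite set of ground atoms. Models are defined classically, and $\mathcal{MM}(P)$ is the set of minimal models of $P$. For a ground program $P$, the *reduct* $P/M$ consists of the rules $Head(r)\leftarrow Pos(r)$ with $r\in P$ and $Neg(r)\cap M=\emptyset$. An interpretation $M$ is a *stable* model if $M\in\mathcal{MM}(P/M)$. The set of stable models is $\mathcal{SM}(P)$.

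**Definition 1.** Let $M$ be a model of a ground program $P$.

1. $\Gamma_P(M)$ is the least set closed under the rules $a\leftarrow Pos(r)$ with $r\in P/M$ and $a\in Head(r)$. The model $M$ is *founded* if $M\subseteq\Gamma_P(M)$.
2. $\Delta_P(M)$ is the least set closed under the rules $a\leftarrow Pos(r)$ with $r\in P/M$ and $a\in Head(r)\cap M$. The model $M$ is *possible* if $M=\Delta_P(M)$.

The sets of founded and possible models are $\mathcal F(P)$ and $\mathcal{PS}(P)$. The set of *minimal founded* models is $\mathcal{MF}(P)=\mathcal{MM}(P)\cap\mathcal F(P)$. □

The first item is the definition of Furfaro et al. (2004). The second is equivalent to the definition by split programs of Sakama and Inoue (1994). Since $\Delta_P(M)$ is a model of $P/M$ contained in $M$, we have $\mathcal{SM}\subseteq\mathcal{PS}\subseteq\mathcal F$. Inclusions between semantics are meant for every program.

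Furfaro et al. also describe their semantics by first deleting the head atoms which are false in $M$. That description yields $\mathcal{MM}\cap\mathcal{PS}$, which differs from $\mathcal{MF}$ on $P_2$. We follow their definition and treat $\mathcal{MM}\cap\mathcal{PS}$ as a separate semantics.

A *normal splitting* of a ground program $P$ is a triple $(U,B,T)$ such that $P=B\cup T$, the program $B$ is normal, all atoms of $B$ belong to the set $U$, and no head of $T$ meets $U$. For $I\subseteq U$, we form $T[I]$ by dropping the rules of $T$ having a body literal over $U$ which is false in $I$, and then erasing the remaining literals over $U$. By the splitting theorem (Lifschitz and Turner 1994), $I\in\mathcal{SM}(B)$ and $J\in\mathcal{SM}(T[I])$ imply $I\cup J\in\mathcal{SM}(P)$.

## 3 Structural Semantics

A *semantics* is any function $\mathcal X$ assigning to each ground program $P$ a set $\mathcal X(P)$ of models of $P$.

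A map $\sigma$ from ground atoms to ground atoms *respects* $M$ if $\sigma(p)=\sigma(q)$ implies that $p$ and $q$ have the same truth value in $M$. Such maps act on rules and programs atom by atom. A rule is *trivial* if it is a normal rule $a\leftarrow a,\dots$ or a denial $\leftarrow a,\neg a,\dots$

**Definition 2.** A semantics $\mathcal X$ is *structural* if it satisfies the following conditions.

- **(R1)** $\mathcal{SM}(P)\subseteq\mathcal X(P)$.
- **(R2)** If $M\in\mathcal X(P)$ and $\sigma$ respects $M$, then $\sigma(M)\in\mathcal X(\sigma(P))$.
- **(R3)** If $r$ is trivial, then $\mathcal X(P\cup\{r\})\subseteq\mathcal X(P)$.
- **(R4)** If $(U,B,T)$ is a normal splitting of $P$ and $M\in\mathcal X(P)$, then $M\cap U\in\mathcal{SM}(B)$ and $M\setminus U\in\mathcal X(T[M\cap U])$. □

By (R2), a structural semantics is invariant under renaming of atoms. By (R1) and (R4), it agrees with $\mathcal{SM}$ on normal programs. Taking $B=\emptyset$ in (R4) shows that members of $\mathcal X(P)$ contain only atoms of $P$. Condition (R3) is a weak form of the elimination of tautologies and contradictions of Brass and Dix (1997).

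Section 5 uses one more condition. It says that denials give no additional support to a model which is already minimal.

- **(R5)** If $C$ is a set of denials, $M\in\mathcal X(P\cup C)$ and $M\in\mathcal{MM}(P)$, then $M\in\mathcal X(P)$.

**Proposition 1.** *The semantics $\mathcal{SM}$, $\mathcal{PS}$, $\mathcal F$, $\mathcal{MF}$ and $\mathcal{MM}\cap\mathcal{PS}$ satisfy (R1)–(R5).*

**Proof.** Stable models are minimal and possible, which gives (R1).

Trivial rules hold in every interpretation. Neither trivial rules nor denials contribute to $\Gamma$ or $\Delta$. Moreover, if $M$ satisfies such a rule, every subset of $M$ satisfies its reduct. This gives (R3) and (R5).

For (R2), we have $\sigma^{-1}(\sigma(M))=M$ and $\sigma(P)/\sigma(M)=\sigma(P/M)$. A set $N$ satisfies $\sigma(r)$ iff $\sigma^{-1}(N)$ satisfies $r$. Thus $\sigma(M)$ is a model of $\sigma(P)$, and a smaller model of $\sigma(P)$ (resp. of its reduct) pulls back to a smaller model of $P$ (resp. of $P/M$). Finally, $\sigma$ maps derivations to derivations, for both $\Gamma$ and $\Delta$.

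For (R4), let $I=M\cap U$. In all five cases $M$ is founded. Since $B$ is normal and $I$ is a model of $B$,

$$I\subseteq\Gamma_P(M)\cap U=\Gamma_B(I)\subseteq I.$$

Hence $I$ is a stable model of $B$. It also follows that a derivation uses only those rules of $T$ whose literals over $U$ are true in $I$. So $M\setminus U$ is a founded model of $T[I]$, and it is possible if $M$ is. If $N\subsetneq M\setminus U$ is a model of $T[I]$ (resp. of its reduct), then $I\cup N$ is a model of $P$ (resp. of $P/M$). So minimality and stability are inherited too. □

**Proposition 2.** *Membership in $\mathcal{PS}(P)$ is decidable in polynomial time. Deciding whether $\mathcal{MF}(P)\neq\emptyset$ is in NP.*

**Proof.** Both $\Delta_P(M)$ and $\Gamma_P(M)$ are computable in polynomial time. If $M$ is founded and $N\subseteq M$ is a minimal model, then $N\subseteq M\subseteq\Gamma_P(M)\subseteq\Gamma_P(N)$. Thus $\mathcal{MF}(P)\ne\emptyset$ iff $\mathcal F(P)\neq\emptyset$, and it suffices to guess a founded model. □

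The conditions alone are far from determining a semantics.

**Proposition 3.** *Uncountably many semantics between $\mathcal{SM}$ and $\mathcal{MF}$ satisfy (R1)–(R5).*

**Proof.** For $n\ge3$ take a set $A_n$ of $n$ atoms. Let $Q_n$ consist of a disjunctive fact for each subset of size $n-1$, and the denials $\leftarrow\neg a$ for $a\in A_n$. Then $A_n\in\mathcal{MF}(Q_n)\setminus\mathcal{SM}(Q_n)$.

Each of (R2)–(R5) describes an operation on pairs (program, model). Given $Z\subseteq\{3,4,\dots\}$, close the stable pairs and the pairs $(Q_n,A_n)$, $n\in Z$, under these operations. By Proposition 1, the result $\mathcal X_Z$ is contained in $\mathcal{MF}$. It therefore inherits the first clause of (R4), and satisfies (R1)–(R5).

Stable pairs produce only stable pairs. Only (R2) can change $(Q_n,A_n)$. Unless it is a renaming, it produces a program with a disjunctive fact containing all its atoms. All four operations preserve the property of having such a fact or having at most one atom, and no $Q_n$ has this property. Hence $A_n\in\mathcal X_Z(Q_n)$ iff $n\in Z$. □

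## 4 Expressive Power and Complexity

We begin with the construction on which our general lower bounds rest. Fix a ground program $P$ and a nonempty possible model $M$ of $P$, and put $m=\max(|M|,3)$. Let $\varphi$ be a 3CNF formula over a finite nonempty set $V$ of variables. Its clauses are ordered triples of literals, with repetitions allowed.

For each function $F:\{0,1\}^m\to M$ we introduce the *new atoms* $t_F(x_1,\dots,x_m)$, where $x_1,\dots,x_m\in V$ need not be distinct. A *selector* is a new atom or an atom of $M$. Under an assignment $\beta:V\to\{0,1\}$, each selector has a *value* in $M$:

$$a^\beta=a\quad(a\in M),\qquad\qquad t_F(x_1,\dots,x_m)^\beta=F(\beta(x_1),\dots,\beta(x_m)).$$

Let $\sigma_\beta$ send every selector to its value and fix all other atoms.

**Definition 3.** The program $P_\varphi$ consists of $P$ and the following rules.

- **(G1)** Every rule $u\leftarrow u_1,\dots,u_j$ over selectors, with $j\le m+2$, such that $u^\beta\in\{u_1^\beta,\dots,u_j^\beta\}$ for all $\beta$.
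- **(G2)** Every denial over selectors, with at most $m+3$ literals, which every $\sigma_\beta$ maps to a trivial denial.
- **(G3)** For each $r\in P$ such that $G=Head(r)\cap M$ has size $j\geq2$, every rule obtained from $r$ by replacing the head atoms in $G$ with selectors $u_1,\dots,u_j$ such that $\{u_1^\beta,\dots,u_j^\beta\}=G$ for all $\beta$.
- **(G4)** For each clause of $\varphi$, with variables $x_1,x_2,x_3$, and all $a,b\in M$, the rule $t_F(x_1,x_2,x_3,\dots,x_3)\leftarrow b$. Here $F$ takes the value $a$ if its first three arguments make the respective literals of the clause false, and the value $b$ otherwise. □

Each rule involves a bounded number of variables. So, for fixed $P$ and $M$, the program $P_\varphi$ is computable in polynomial time.

**Example 3.** Take $P_1$ and $M=\{a,b\}$. Let $u$ have value $a$ when $x$ is true and $b$ otherwise, and let $v$ have the opposite values. Then $u\vee v\leftarrow$ is a rule of type (G3), and $a\leftarrow u,v$ is a rule of type (G1). Whatever the value of $x$, the map $\sigma_\beta$ turns the first into $a\vee b\leftarrow$ and the second into a trivial rule. □

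We next show how to read an assignment off a model. Suppose that $N$ satisfies the rules (G1) and (G4), and that we are given atoms

$$a\in M\setminus N,\qquad b\in M\cap N.$$

An *event* is a set of assignments whose membership depends on at most $m$ variables. We write $\Omega$ for the set of all assignments, and $[x=i]$ for the set of those giving $x$ the value $i$. For an event $E$, let $\langle E\rangle$ be a selector with value $a$ on $E$ and value $b$ outside $E$. Call $E$ *null* if $\langle E\rangle\in N$. By the rules (G1) with $j=1$, this does not depend on the choice of $\langle E\rangle$.

**Lemma 1.** *In this situation:*

1. *$\Omega$ is not null.*
2. *An event covered by at most $m+1$ null events is null.*
3. *Let $Q$ be a non-null event and $\alpha$ an assignment. If $Q\cap[x\ne\alpha(x)]$ is a null event for every $x\in V$, then $\alpha$ satisfies $\varphi$.*

**Proof.** The rule $a\leftarrow\langle\Omega\rangle$ is of type (G1), which gives (1). If $E\subseteq E_1\cup\dots\cup E_s$ with $s\le m+1$, then $\langle E\rangle\leftarrow b,\langle E_1\rangle,\dots,\langle E_s\rangle$ is of type (G1), which gives (2).

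For (3), suppose that $\alpha$ falsifies a clause with variables $x_1,x_2,x_3$. The event that this clause is false is null by (G4). Together with the three null events $Q\cap[x_i\neq\alpha(x_i)]$, it covers $Q$. This contradicts (2). □

Let $M^*$ be the set of all selectors. It agrees with $M$ on all atoms which are not new.

**Lemma 2.** *If $\varphi$ is unsatisfiable, then $M^*$ is a stable model of $P_\varphi$.*

**Proof.** The set $M^*$ satisfies $P$. Every rule (G1), (G3) or (G4) has a selector in its head, and every denial (G2) contains a negated selector. So $M^*$ is a model of $P_\varphi$.

Let $N\subseteq M^*$ be a model of $P_\varphi/M^*$. It satisfies (G1) and (G4), since these rules contain no negation. For every selector $u$, the rule with head $u$ and body $M$ is of type (G1). Hence $N=M^*$ will follow once we show $M\subseteq N$.

Suppose that $M\not\subseteq N$. Since $M=\Delta_P(M)$, the set $M\cap N$ is not closed under the rules defining $\Delta_P(M)$. So there are $r\in P$ and an atom $a$ such that

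$$Neg(r)\cap M=\emptyset,\qquad Pos(r)\subseteq N,\qquad a\in G\setminus N,\quad\text{where } G=Head(r)\cap M.$$

As $N$ satisfies the reduct of $r$, there is also an atom $b\in G\cap N$. We use these $a$ and $b$ to define null events. Write $G=\{h_0,\dots,h_{j-1}\}$ with $h_0=a$, so that $2\le j\le m$.

*Claim. If $E_0,\dots,E_{j-1}$ partition $\Omega$ and together depend on at most $m$ variables, then one of them is null.*

For $0\le i<j$, choose a selector $u_i$ whose value on $E_l$ is $h_{(l-i)\bmod j}$. Under every assignment the values of $u_0,\dots,u_{j-1}$ enumerate $G$. These selectors therefore give a rule (G3) for $r$. Its reduct belongs to $P_\varphi/M^*$, its positive body is contained in $N$, and its other head atoms lie outside $M^*$. Thus some $u_i$ is in $N$. Since $u_i$ has value $a$ on $E_i$, the rule $\langle E_i\rangle\leftarrow u_i,b$ is of type (G1). So $E_i$ is null, and the claim is proved.

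Start now with the non-null event $Q_0=\Omega$. Suppose that $Q_s$ is non-null and depends on at most $s\le j-2$ variables. If there is a variable $x$ for which both $Q_s\cap[x=0]$ and $Q_s\cap[x=1]$ are non-null, call the first $E_s$ and the second $Q_{s+1}$.

This process cannot reach $Q_{j-1}$, because $E_0,\dots,E_{j-2},Q_{j-1}$ would contradict the claim. So it stops at a non-null event $Q$ such that, for each $x$, one of $Q\cap[x=0]$ and $Q\cap[x=1]$ is null. Choose $\alpha(x)$ so that $Q\cap[x\neq\alpha(x)]$ is null. By Lemma 1, $\alpha$ satisfies $\varphi$, a contradiction. □

**Lemma 3.** *Let $\varphi$ be satisfiable and let $\mathcal X$ satisfy (R2) and (R3). If $N\in\mathcal X(P_\varphi)$, then deleting the new atoms from $N$ gives a member of $\mathcal X(P)$.*

**Proof.** We first find an assignment $\alpha$ which satisfies $\varphi$ and is such that

$$u\in N\iff u^\alpha\in N\qquad\text{for every selector }u.\tag{$*$}$$

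If $M\subseteq N$, all selectors are in $N$ by (G1). If $M\cap N=\emptyset$, no selector is in $N$, because the denial consisting of $u$ and the negations of all atoms of $M$ is of type (G2). In both cases any satisfying assignment will do.

Otherwise choose $a\in M\setminus N$ and $b\in M\cap N$, and define null events accordingly. For each $x$, the denial

$$\leftarrow b,\ \neg\langle[x=0]\rangle,\ \neg\langle[x=1]\rangle$$

is of type (G2). So we can choose $\alpha(x)$ such that $[x\neq\alpha(x)]$ is null. By Lemma 1 with $Q=\Omega$, the assignment $\alpha$ satisfies $\varphi$.

Let $u=t_F(x_1,\dots,x_m)$ and $c=u^\alpha$, and let $v_i=\langle[x_i\ne\alpha(x_i)]\rangle$. Consider the denials

$$\leftarrow u,\neg c,\neg a,v_1,\dots,v_m\qquad\qquad\leftarrow c,\neg u,\neg a,v_1,\dots,v_m.$$

If $\beta$ agrees with $\alpha$ on $x_1,\dots,x_m$, then $u^\beta=c$. If it does not, then $v_i^\beta=a$ for some $i$. So both denials are of type (G2). Since $a\notin N$ and all $v_i$ are in $N$, they give $(*)$.

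By $(*)$, the map $\sigma_\alpha$ respects $N$, and $\sigma_\alpha(N)$ is $N$ without its new atoms. This map fixes $P$, sends the rules (G3) to rules of $P$, and sends (G1) and (G2) to trivial rules. As $\alpha$ satisfies $\varphi$, it sends each rule (G4) to a rule of the form $p\leftarrow p$. Thus $\sigma_\alpha(P_\varphi)$ consists of $P$ and trivial rules. Now apply (R2) and (R3). □

**Theorem 1.** *Let $\mathcal X$ satisfy (R1)–(R3). Then $\mathcal{PS}\subseteq\mathcal X$, or model checking for $\mathcal X$ is coNP-hard.*

**Proof.** Let $M\in\mathcal{PS}(P)\setminus\mathcal X(P)$. An empty model is stable, so $M\neq\emptyset$. If $\varphi$ is unsatisfiable, then $M^*\in\mathcal X(P_\varphi)$ by Lemma 2 and (R1). If $\varphi$ is satisfiable, then $M^*\notin\mathcal X(P_\varphi)$ by Lemma 3. □

We turn to database queries. A *database collection* is a set of databases over a fixed scheme which is invariant under renaming of constants, apart from finitely many. For a program $\Pi$ and a database $D$, we write $\Pi_D$ for the ground instantiation of $\Pi$ together with the facts of $D$. A *goal* is a Boolean combination of non-database atoms of arity zero, possibly the constant $true$.

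**Definition 4.** The query $\langle\Pi,\gamma\rangle$ *accepts* $D$ under $\mathcal X$ if some member of $\mathcal X(\Pi_D)$ satisfies the goal $\gamma$ (brave inference). The goal $\gamma$ is *hard* for $\mathcal X$ if every database collection in $\Sigma_2^P$ is the set of databases accepted by $\langle\Pi,\gamma\rangle$, for some $\Pi$. We say that *consistency is hard* for $\mathcal X$ if the goal $true$ is hard. □

For a hard goal, brave inference is $\Sigma_2^P$-hard already for a fixed program, so it is not in NP unless NP = coNP. Dually, cautious inference of $\neg\gamma$ expresses every collection in $\Pi_2^P$.

We need a standard normal form. For each sign pattern $\varepsilon\in\{+,-\}^3$ let $cl_\varepsilon$ be a predicate of arity $3d$. An interpretation $I$ then describes a 3CNF formula $\varphi_I$. Its variables are all $d$-tuples over the Herbrand universe, and each atom $cl_\varepsilon(x_1,x_2,x_3)\in I$ gives a clause with those variables and signs.

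**Fact 1.** *For every database collection $\mathbf D$ in $\Sigma_2^P$ there are $d\geq1$ and a normal program $\Lambda$ such that $D\in\mathbf D$ iff $\varphi_I$ is unsatisfiable for some $I\in\mathcal{SM}(\Lambda_D)$.*

**Proof.** By the quantifier characterization of $\Sigma_2^P$ (Stockmeyer 1977) and the Cook–Levin theorem, a 3CNF formula can be computed in polynomial time from an encoding of $D$ and a witness of polynomial length, so that $D\in\mathbf D$ iff some witness yields an unsatisfiable formula.

Let $\Lambda$ mention the distinguished constants of $\mathbf D$, and at least two constants in all. The witness can then be represented by a relation, and the variables by $d$-tuples. Using rules of the form $s\leftarrow\neg\hat s$ and $\hat s\leftarrow\neg s$, the program guesses the witness and a binary relation, which denials force to be a linear order. The relations $cl_\varepsilon$ are polynomial time queries on the resulting ordered database. Every such query is computed by a stratified normal program (Abiteboul et al. 1995, Chapter 17), which we add to $\Lambda$. □

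**Theorem 2.** *Let $\mathcal X$ be structural and let $\gamma$ be a goal. Suppose that some ground program $P$ has a possible model satisfying $\gamma$, while no member of $\mathcal X(P)$ satisfies $\gamma$. Then $\gamma$ is hard for $\mathcal X$.*

**Proof.** Let $M$ be that possible model. By (R1) it is nonempty. Let $\mathbf D$ be in $\Sigma_2^P$, and take $\Lambda$ and $d$ from Fact 1. After renaming, we may assume that the atoms of $P$ have arity zero and that $\Lambda$ shares no predicate with $P$ or $\gamma$.

Regard each $t_F$ as a fresh predicate of arity $md$. Let $\Pi=\Lambda\cup T$, where $T$ consists of:

- the rules of $P$;
- the rules (G1)–(G3) formed over a set of $m(m+3)$ propositional variables, each of which is replaced by its own $d$-tuple of datalog variables;
- for each $\varepsilon$ and all $a,b\in M$, with $F$ as in (G4), the rule
$$t_F(\mathbf X_1,\mathbf X_2,\mathbf X_3,\dots,\mathbf X_3)\leftarrow b,\ cl_\varepsilon(\mathbf X_1,\mathbf X_2,\mathbf X_3).$$

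Fix a database $D$ and let $V$ be the set of $d$-tuples over the Herbrand universe. The conditions defining (G1)–(G3) remain true when variables are identified, and no such rule mentions more than $m(m+3)$ variables. So the ground instances of the second group are exactly the rules (G1)–(G3) over $V$.

Let $U$ be the set of ground atoms over the database predicates and the predicates of $\Lambda$. Then $(U,\Lambda_D,ground(T))$ is a normal splitting of $\Pi_D$, and $ground(T)[I]=P_{\varphi_I}$ for every $I\in\mathcal{SM}(\Lambda_D)$.

If $D\in\mathbf D$, choose such an $I$ with $\varphi_I$ unsatisfiable. By Lemma 2 and the splitting theorem, $I\cup M^*$ is a stable model of $\Pi_D$. It satisfies $\gamma$, and it belongs to $\mathcal X(\Pi_D)$ by (R1).

Conversely, suppose that $D\notin\mathbf D$ and that $N\in\mathcal X(\Pi_D)$ satisfies $\gamma$. By (R4), $I=N\cap U$ is a stable model of $\Lambda_D$ and $N\setminus U\in\mathcal X(P_{\varphi_I})$. The formula $\varphi_I$ is satisfiable, so Lemma 3 gives a member of $\mathcal X(P)$ which agrees with $N$ on the atoms of $\gamma$. This contradicts the choice of $P$. □

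**Corollary 1.** *If a structural semantics omits a possible model of some program, then some conjunction of literals is hard for it. Hence, unless NP = coNP, $\mathcal{PS}$ is the least structural semantics under which every brave query has data complexity in NP.*

**Proof.** Let $M\in\mathcal{PS}(P)\setminus\mathcal X(P)$, where after renaming the atoms of $P$ have arity zero. Apply Theorem 2 to the conjunction describing $M$ on these atoms. The second statement follows with Propositions 1 and 2. □

In particular, among the structural semantics contained in $\mathcal{PS}$ there is no intermediate complexity. The semantics $\mathcal{PS}$ is in NP, and every other one expresses all of $\Sigma_2^P$.

The next example shows that none of (R1)–(R3) can be dropped.

**Example 4.** Consider the three semantics selecting the possible models in which, respectively:

1. no rule with a true body has two true head atoms;
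2. every true atom $a$ is the only true head atom of some rule $r$ with a true body and with $a\notin Pos(r)$;
3. every true atom is the only true head atom of some rule with a true body.

The $i$-th semantics satisfies (R1)–(R4) except for (R$i$). Each has polynomial time model checking, and each leaves $P_1$ without a model. □

## 5 A Characterization of Minimal Founded Semantics

We now restrict attention to semantics which select only minimal models.

**Corollary 2.** *Let $\mathcal X\subseteq\mathcal{MM}$ be structural. Then a single atom is a hard goal for $\mathcal X$. If $\{a,c\}\notin\mathcal X(P_2)$, then consistency is also hard for $\mathcal X$.*

**Proof.** The program $P_2$ has the possible model $\{a,b,c\}$, and its only minimal model is $\{a,c\}$. Apply Theorem 2 with the goals $b$ and $true$. □

The second statement applies whenever every true atom is required to occur in the head of a rule with a true body. So, unless NP = coNP, no structural semantics combines minimality, this weak form of support, and consistency in NP. In particular, consistency is hard for $\mathcal{MM}\cap\mathcal{PS}$.

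The next theorem shows that what is forced on $P_2$ is forced on every program.

**Theorem 3.** *Let $\mathcal X\subseteq\mathcal{MM}$ be a structural semantics for which consistency is not hard.*

1. *Every program with a minimal founded model has a model under $\mathcal X$.*
2. *If $\mathcal X$ also satisfies (R5), then $\mathcal{MF}\subseteq\mathcal X$.*

**Proof.** (1) Let $M\in\mathcal{MF}(P)$. Take a fresh atom $p'$ for each atom $p$ of $P$, and write $S'=\{p'\mid p\in S\}$ for a set $S$ of such atoms. Let $\widehat P$ consist of:

- the rules of $P$;
- for each $r\in P$ with nonempty head, the rule with head $Head(r)'$, positive body $Pos(r)'$ and negative body $Neg(r)$;
- the rules $p'\leftarrow p$ for all atoms $p$ of $P$;
- the rules $p\leftarrow p'$ for all $p\in M$.

Put $K=M\cup\Gamma_P(M)'$. This set satisfies the first and fourth groups. It satisfies the second by the definition of $\Gamma_P(M)$, and the third because $M$ is founded. The second group derives all of $\Gamma_P(M)'$ without leaving $K$, and the fourth then derives $M$. So $K$ is a possible model of $\widehat P$.

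Since consistency is not hard, Theorem 2 gives some $N\in\mathcal X(\widehat P)$. Let $N_0$ be its restriction to the atoms of $P$. Then $N_0$ is a model of $P$, so $N_0\cup N_0'$ is a model of $\widehat P$. By the third group of rules it is contained in $N$. As $N$ is minimal, $N=N_0\cup N_0'$.

The map sending each $p'$ to $p$ and fixing all other atoms therefore respects $N$. It turns $\widehat P$ into $P$ together with trivial rules. By (R2) and (R3), $N_0\in\mathcal X(P)$.

(2) Let $M\in\mathcal{MF}(P)$ and $C=\{\leftarrow\neg a\mid a\in M\}$. Then $M$ is the only minimal model of $P\cup C$, and it is founded. By (1), $M\in\mathcal X(P\cup C)$. By (R5), $M\in\mathcal X(P)$. □

**Corollary 3.** *Unless NP = coNP, $\mathcal{MF}$ is the least semantics which satisfies (R1)–(R5), selects only minimal models and has its consistency problem in NP. It is the only such semantics whose models are all founded.*

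**Proof.** By Propositions 1 and 2, $\mathcal{MF}$ has these properties. By Theorem 3, every semantics having them contains $\mathcal{MF}$. If its models are founded, it is also contained in $\mathcal{MF}$. □

This advantage has a cost. Under stable model semantics, brave inference for head-cycle-free programs is in NP (Ben-Eliyahu and Dechter 1994). The program in the next theorem has an acyclic dependency graph and no constraints. It therefore belongs to the syntactic class for which Furfaro et al. (2004, Section 4) conjecture the same bound, and their conjecture fails unless NP = coNP.

**Theorem 4.** *There is a nonrecursive program $\Pi$ without denials, and an atom $g$, such that the query $\langle\Pi,g\rangle$ has $\Sigma_2^P$-hard data complexity under every semantics $\mathcal X$ with $\mathcal{MM}\cap\mathcal{PS}\subseteq\mathcal X\subseteq\mathcal{MM}$. This includes $\mathcal{MF}$.*

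**Proof.** Let $Q$ be a propositional program without negation, whose rules have one or two head atoms and at most three body atoms. Deciding whether a given atom $w$ belongs to a minimal model of $Q$ is $\Sigma_2^P$-hard (Eiter and Gottlob 1995).

Encode $Q$ and $w$ by a database $D$. Rules with empty body are stored in $fact$, the other rules in $rule$, and $w$ in $ask$. Atoms are repeated where necessary to fill the arguments. Let $\Pi$ be

$$\begin{array}{l}
t\leftarrow\\
t\vee in(X)\leftarrow\\
bad\leftarrow fact(X_1,X_2),\ \neg in(X_1),\ \neg in(X_2)\\
bad\leftarrow rule(X_1,X_2,Y_1,Y_2,Y_3),\ in(Y_1),\ in(Y_2),\ in(Y_3),\ \neg in(X_1),\ \neg in(X_2)\\
g\leftarrow ask(X),\ in(X),\ \neg bad.
\end{array}$$

Every minimal model of $\Pi_D$ agrees with $D$ on the database predicates. For a set $K$ of atoms of $Q$, put $N_K=D\cup\{t,g\}\cup\{in(p)\mid p\in K\}$. Then $N_K$ is a model of $\Pi_D$ iff $K$ is a model of $Q$.

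Let $K$ be a minimal model of $Q$ containing $w$. Any model of $\Pi_D$ contained in $N_K$ includes $D$ and $t$ and omits $bad$. Its $in$-atoms therefore describe a model of $Q$, which must be $K$, and so it also contains $g$. Hence $N_K$ is minimal. It is also possible, since the second rule derives its $in$-atoms and the last rule derives $g$. Thus $N_K\in\mathcal X(\Pi_D)$.

Conversely, let $N$ be a minimal model of $\Pi_D$ containing $g$. Since $g$ cannot be removed, $in(w)\in N$ and $bad\notin N$. So $N=N_K$ for a model $K$ of $Q$ containing $w$. A smaller model of $Q$ would give a smaller model of $\Pi_D$, and therefore $K$ is minimal. □

**Corollary 4.** *Let $\mathcal X\subseteq\mathcal{MM}$ satisfy (R1)–(R5). Then consistency is hard for $\mathcal X$, or brave inference under $\mathcal X$ is $\Sigma_2^P$-hard for a fixed nonrecursive program.*

**Proof.** If consistency is not hard, then $\mathcal{MF}\subseteq\mathcal X$ by Theorem 3, and Theorem 4 applies. □

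## 6 Conclusion

For structural semantics, the second level complexity of disjunction persists as long as a single possible model is rejected. If only minimal models are admitted, brave inference always stays hard, but consistency can be brought down to NP. Under (R5), and unless NP = coNP, minimal founded semantics is the least semantics for which this happens, and any semantics achieving it gives up the NP bound for head-cycle-free programs.

The results do not cover every proposal in the literature. For instance, semantics in which a rule may justify only one of its head atoms (Aguado et al. 2025) violate (R2) on sets of rules, since identifying atoms can fuse two rules into one. Three questions remain open: i) whether similar thresholds exist when (R2) is limited to logically equivalent atoms; ii) what they are when the class of programs is restricted, for example to stratified programs; iii) what takes the place of possible models for programs with aggregates.
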